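# Conditioning and Acceleration of Memoryless Secant Methods with Accurate Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The memoryless symmetric rank one (SR1) method of Leong and Hassan is scaled so that each matrix is as well conditioned as the secant equation allows. We compare this choice with other scalings on smooth strongly convex functions of condition number $\kappa$. With exact line searches, all positive-definite memoryless secant methods generate the same iterates on one function of four variables, and they need $\Omega(\kappa\log(1/\varepsilon))$ iterations to reach relative error $\varepsilon$. On a second function, every such method whose conditioning is within a fixed factor of optimal needs $\Omega(\kappa)$ iterations, for all steplengths that satisfy a sufficiently tight curvature condition. In contrast, we give a badly conditioned scaling and a line search with which the positive-definite memoryless SR1 method needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, under any positive curvature tolerance and with logarithmically many gradients per iteration. This method assumes exact arithmetic and known convexity and smoothness constants.

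**Key words:** *memoryless quasi-Newton method, symmetric rank one update, optimal conditioning, acceleration, lower bounds*

**Mathematics Subject Classification:** *65K05, 90C25, 90C53, 90C60*

## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $f\in\mathcal F_\kappa$, where $\kappa=L/\mu$, and denote the minimizer and the minimum by $x^*$ and $f^*$. A line search method generates
$$x_{k+1}=x_k+\lambda_kd_k,\qquad \lambda_k>0. \tag{1.2}$$
Put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The search is exact if $g_{k+1}^Td_k=0$. The strong Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+\beta_1g_k^Ts_k, \tag{1.3}$$
$$|g_{k+1}^Td_k|\le\beta_2|g_k^Td_k|. \tag{1.4}$$

Memoryless quasi-Newton methods go back to Perry [15] and Shanno [18]. They take $d_0=-g_0$ and $d_k=-H_kg_k$, where $H_k$ is obtained by updating a multiple of the identity with the latest pair $(s,y)$. Leong and Hassan [9] use the SR1 update
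$$H=\gamma I+\frac{uu^T}{u^Ty},\qquad u=s-\gamma y, \tag{1.5}$$
with $H=\gamma I$ if $u=0$, and with the scaling
$$\gamma=\frac{s^Ts}{s^Ty}-\left[\Big(\frac{s^Ts}{s^Ty}\Big)^2-\frac{s^Ts}{y^Ty}\right]^{1/2}. \tag{1.6}$$
This scaling makes $H$ positive definite and optimally conditioned, following a principle developed by Davidon [3], Oren and Spedicato [14] and Wolkowicz [20]. The analysis in [9] concerns $R$-linear convergence. It leaves open whether the best conditioned matrix gives the fastest method.

The benchmarks are steepest descent, which needs $O(\kappa\log(1/\varepsilon))$ iterations, and Nesterov's method, which needs $O(\sqrt\kappa\log(1/\varepsilon))$. The latter order is optimal in high dimension [11]. Accelerated quasi-Newton schemes have been obtained by placing a Hessian model inside a proximal extragradient or cubic regularization framework [7, 10, 17]. These are not iterations of the form $x_{k+1}=x_k-\lambda_kH_kg_k$. Worst-case examples are known for individual methods, including two conjugate gradient formulas [2], BFGS [5], the heavy-ball method [6] and a plane search rule [8]. They do not cover arbitrary scalings and updates.

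We prove three results.

1. With exact line searches, no positive-definite memoryless secant method improves on the order of steepest descent, whatever its update and scaling (Theorem 3.1).
2. If the matrices are within a fixed factor of optimal conditioning and $\beta_2$ is below a constant depending only on that factor, then *every* choice of steplengths satisfying (1.4) needs $\Omega(\kappa)$ iterations on a suitable function. This holds on an open set of starting points (Theorem 3.3).
3. For every $\beta_2>0$, and with $\mu$ and $L$ known, another scaling of (1.5) together with a suitable line search attains Nesterov's order. The matrices are positive definite, and (1.3)–(1.4) hold with $\beta_1=1/(3\sqrt\kappa)$. The gradient count is optimal up to a logarithmic factor (Theorem 4.2).

Thus, under one and the same tight line search tolerance, optimal conditioning can cost a factor of order $\sqrt\kappa$.

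Section 2 describes the class of methods and a cycle on which they all agree. Section 3 proves the lower bounds, and Section 4 gives the accelerating scaling.

## 2 Memoryless Secant Matrices

**Definition 2.1.** Let $s^Ty>0$. A *memoryless secant matrix* for $(s,y)$ is a symmetric positive-definite matrix $H$ that satisfies $Hy=s$ and acts as a multiple $\gamma I$ of the identity on $\{s,y\}^\perp$. A *memoryless secant method* is an iteration (1.2) with $d_0=-g_0$ and $d_k=-H_kg_k$, where $H_k$ is such a matrix for $(s_{k-1},y_{k-1})$.

The rule that selects $H_k$ is unrestricted. It may be random, or depend on the whole history and on $f$. All positive-definite updates of $\gamma I$ in the Broyden family are included. By symmetry, $\operatorname{span}\{s,y\}$ is invariant under $H$.

Let $\vartheta$ be the angle between $s$ and $y$, and set
$$\chi(s,y)=\frac{1+\sin\vartheta}{1-\sin\vartheta}.$$
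We first recall some known facts; compare [9, 14, 20].

**Lemma 2.2.** *If $\gamma>0$ and $(u^Ts)(u^Ty)>0$, then (1.5) is a memoryless secant matrix. Every symmetric positive-definite $H$ with $Hy=s$ has $\operatorname{cond}H\ge\chi(s,y)$, and equality holds for (1.5)–(1.6).*

*Proof.* The matrix (1.5) satisfies $Hy=s$. Its eigenvalues are $\gamma$ on $u^\perp$ and $u^Ts/u^Ty$ along $u$. For (1.6) these equal $(1\mp\sin\vartheta)s^Ts/s^Ty$. The lower bound is the Kantorovich inequality $\cos\angle(y,Hy)\ge2\sqrt K/(1+K)$, with $K=\operatorname{cond}H$. □

In two situations the choice of matrix has no effect on the search direction.

**Lemma 2.3.** *Consider any memoryless secant method, and let $g_{k+1}\ne0$.*

*(a) If $s_k$ is parallel to $g_k$ and $g_{k+1}^Tg_k=0$, then $d_{k+1}$ is a positive multiple of*
$$-g_{k+1}-\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,g_k. \tag{2.1}$$

*(b) If $g_{k+1}^Ts_k=g_{k+1}^Ty_k=0$, then $d_{k+1}$ is a positive multiple of $-g_{k+1}$.*

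*Proof.* In (a), $g_{k+1}$ lies in the invariant plane $\operatorname{span}\{s_k,y_k\}$, and hence so does $d_{k+1}$. Also $y_k^Td_{k+1}=-s_k^Tg_{k+1}=0$. This determines the line of $d_{k+1}$, and descent determines its sign. Part (b) follows from the definition. □

We now give a cycle in which (a) and (b) alternate. Prescribing a symmetric sequence of gradients and then fitting a function to it is the technique of Powell [16] and Dai [1]; see also [6, 8]. Diao [4] also uses conjugacy to treat several methods at once.

Write points of $\mathbb R^4$ as $(z,\xi)\in\mathbb R\times\mathbb R^3$. Define orthogonal maps of order four by
$$Q(\xi^1,\xi^2,\xi^3)=(-\xi^1,-\xi^3,\xi^2),\qquad S(z,\xi)=(z,Q\xi),$$
and put
$$a=(2,1,0),\quad b=(-1,1,3),\quad X=(7,3,5),\quad Y=(-5,-3,5).$$
The intended gradients are
$$\bar g_0=(1,a),\qquad \bar g_1=(1,b),\qquad \bar g_2=S\bar g_0=(1,-2,0,1).$$
They satisfy $\|\bar g_0\|^2=6$, $\|\bar g_1\|^2=12$, $\bar g_1+2\bar g_0=(3,3,3,3)$ and
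$$\bar g_1^T\bar g_0=0,\qquad \bar g_2^T(\bar g_1+2\bar g_0)=0,\qquad \bar g_2^T(\bar g_2-\bar g_1)=0. \tag{2.2}$$
The intended positions satisfy
$$Y=X-6a,\qquad QX=Y-\tfrac23(b+2a). \tag{2.3}$$

**Lemma 2.4.** *Let $(\xi_j,n_j)$, $1\le j\le8$, list the pairs $(Q^iX,Q^ia)$ and $(Q^iY,Q^ib)$, $0\le i\le3$. Then $n_j^T\xi_j=17$, and $n_l^T\xi_j\le15$ for $l\ne j$.*

*Proof.* Since $Q$ is orthogonal, every product appears in the following table.

| $i$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $a^TQ^iX$ | 17 | −19 | 11 | −9 |
| $a^TQ^iY$ | −13 | 5 | −7 | 15 |
| $b^TQ^iX$ | 11 | 11 | −25 | 3 |
| $b^TQ^iY$ | 17 | −19 | −7 | 9 |

□

## 3 Lower Bounds

We begin with exact line searches, for which no assumption on conditioning is needed.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $\kappa\ge2C$, there are $f\in\mathcal F_\kappa$ on $\mathbb R^4$ and $x_0\neq x^*$ with the following property. All memoryless secant methods with exact line searches generate the same iterates from $x_0$, and*
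$$f(x_k)-f^*\ge(1-C/\kappa)^{k+1}\,(f(x_0)-f^*)\qquad\text{for all }k\ge0. \tag{3.1}$$
*These steps satisfy (1.3)–(1.4) for all $\beta_1\le1/7$ and $\beta_2\ge0$.*

*Proof.* We first deform the cycle into a slowly contracting spiral. For small $\mu\ge0$, put
$$q=1-6\mu,\qquad r=q\,\frac{3-2\mu}{3+4\mu}\ge1-8\mu,\qquad b_\mu=(t,\,-q-2t,\,6r-q+2t),$$
where $t$ solves $q^2+\|b_\mu\|^2=12r$. At $\mu=0$ this equation is $3(t+1)(3t+5)=0$. We take the root that depends continuously on $\mu$ and equals $-1$ at $\mu=0$. Define
$$X_\mu=(I-rQ)^{-1}\big(6a+\tfrac23(b_\mu+2ra)\big),\qquad Y_\mu=X_\mu-6a.$$
The matrix $I-Q$ is invertible, so (2.3) shows that $(b_\mu,X_\mu,Y_\mu)\to(b,X,Y)$ as $\mu\to0$.

For $\mu>0$, set
$$x_0=(1/\mu,X_\mu),\qquad x_1=(q/\mu,Y_\mu),\qquad x_2=rSx_0,$$
$$g_0=(1,a),\qquad g_1=(q,b_\mu),\qquad g_2=rSg_0.$$
Substitution gives
$$x_1=x_0-6g_0,\qquad x_2=x_1-\tfrac23(g_1+2rg_0),\qquad \|g_1\|^2=2r\|g_0\|^2, \tag{3.2}$$
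$$g_1^Tg_0=0,\qquad g_2^Tg_1=\|g_2\|^2=6r^2,\qquad g_2^Tg_0=-3r. \tag{3.3}$$
In particular, $g_2$ is orthogonal to both $x_2-x_1$ and $g_2-g_1$.

Next we fit a function, using a homogeneous version of the interpolation in [19]. Let $(\xi_j,n_j)$ now list the pairs $(Q^iX_\mu,Q^ia)$ and $(Q^iY_\mu,Q^ib_\mu)$. For small $\nu\ge0$, put
$$p_j=n_j-\nu\xi_j,\qquad w_j=\xi_j-\nu p_j,\qquad \ell_j=p_j/(p_j^Tw_j)^{1/2}.$$
By Lemma 2.4, the inequalities
$$p_j^Tw_j>0,\qquad \ell_l^Tw_j<\ell_j^Tw_j\quad(l\ne j) \tag{3.4}$$
hold at $\mu=\nu=0$. By continuity we can fix an absolute constant $\nu>0$ such that they hold for all $0<\mu\le\nu$. Define
$$h_0(w)=\tfrac12\max_j(\ell_j^Tw)_+^2,\qquad h(\xi)=\frac\nu2\|\xi\|^2+\min_w\Big\{h_0(w)+\frac{\|\xi-w\|^2}{2\nu}\Big\}.$$

The minimum is a Moreau envelope. Hence $h$ is $\nu$-strongly convex, and its gradient is Lipschitz with constant $L=\nu+1/\nu$. The function $h$ is also $Q$-invariant and positively homogeneous of degree two. By (3.4), $\nabla h_0(w_j)=p_j$. The envelope therefore has gradient $p_j$ at $w_j+\nu p_j=\xi_j$, and so $\nabla h(\xi_j)=n_j$.

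Take $\mu=L/\kappa$ and
$$f(z,\xi)=\tfrac\mu2z^2+h(\xi).$$
For large $\kappa$ we have $f\in\mathcal F_\kappa$, $f^*=0$, and $\nabla f(x_i)=g_i$ for $i=0,1,2$. By (3.2), (3.3) and Lemma 2.3, every method passes through $x_1$ and $x_2$ and then searches along $-g_2$. Since $f(rSx)=r^2f(x)$, the argument repeats, and $x_{k+2}=rSx_k$ for all $k$. Thus $f(x_{2j})=r^{2j}f(x_0)$. As the values decrease, (3.1) follows for any sufficiently large $C\ge8L$.

Finally, Euler's identity shows that $h(X_\mu)$ and $h(Y_\mu)$ both tend to $17/2$ as $\mu\to0$. The first two decreases of $f$ therefore tend to $6$ and $2$, while $-g_0^Ts_0$ and $-g_1^Ts_1$ tend to $36$ and $8$. After enlarging $C$, this gives (1.3). Condition (1.4) holds because the searches are exact. □

*Remarks.* The function is quadratic near each iterate. Convolution with a narrow radial kernel therefore gives a $C^\infty$ function in $\mathcal F_\kappa$ on which any prescribed finite number of iterates is unchanged.

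With exact searches, the Hestenes–Stiefel and Polak–Ribière methods also follow these iterates, by (3.3).

Taking $\kappa$ proportional to $N$ gives $f(x_N)-f^*\ge cL\|x_0-x^*\|^2/N$ for an absolute $c>0$. Hence no memoryless secant method with exact searches has an $O(N^{-2})$ guarantee on smooth convex functions.

Theorem 3.1 relies on exact orthogonality, and a method might escape it by a deliberate line search error. To prevent this for well-conditioned methods, we choose the Hessians along the cycle so that the cycle attracts nearby iterates. Put
$$m=(1,-3,-6),\qquad \tilde m=(-2,7,-4).$$
These vectors satisfy
$$\tilde m^TQa=0,\qquad (Qm)^T(2Qa-b)=0. \tag{3.5}$$

Return to the pairs $(\xi_j,n_j)$ of Lemma 2.4. Attach $m_j=Q^im$ to $Q^iX$, and $m_j=Q^i\tilde m$ to $Q^iY$. Let $\varphi\ge0$ be a convex Lipschitz function equal to $t^2/2$ near $t=0$. Choose its Lipschitz constant so small that $\varphi(m_l^T(\xi_j-\xi_l))\le1$ for all $j,l$. By Lemma 2.4, only the $j$th term of
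$$\max_l\big\{n_l^T\xi+\varphi(m_l^T(\xi-\xi_l))\big\}$$
is active near $\xi_j$.

From now on, let $h$ be the convolution of this maximum with a smooth radial probability density of sufficiently small support. Then $h$ is convex, $C^\infty$ and $Q$-invariant, and has a Lipschitz gradient. It is nonnegative because $\sum_jn_j=0$. Moreover,
$$\nabla h(\xi)=n_j+m_jm_j^T(\xi-\xi_j)\qquad\text{near }\xi_j. \tag{3.6}$$

Put $F(z,\xi)=z+h(\xi)$. Starting from $(z,\xi)$ with $\xi$ near $X$, perform an exact steepest descent step on $F$, followed by an exact step along (2.1). We call these the *ideal steps*. Let $Q\Psi(\xi)$ be the $\xi$-component of the resulting point.

**Lemma 3.2.** *The map $\Psi$ is well defined and smooth near $X$, and $\Psi(X)=X$. The eigenvalues of $T=\Psi'(X)$ are $-2/3$ and $\pm i/\sqrt6$.*

*Proof.* By (2.2) and (2.3), the ideal steps from $X$ lead to $Y$ and $QX$. Both line minima are nondegenerate, since $\tilde m^Ta=3$ and $(Qm)^T(b+2a)=6$. The implicit function theorem gives the first assertion.

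Perturb $X$ by $\delta$. By (3.6), the first variations of the three gradients have the form
$$(0,\alpha_0m),\qquad(0,\alpha_1\tilde m),\qquad(0,\alpha_2Qm),$$
where $\alpha_0=m^T\delta$ and $\alpha_2=m^TT\delta$. Differentiating $g_1^Tg_0=0$ gives $3\alpha_1=22\alpha_0$. The variation of $\omega=\|g_1\|^2/\|g_0\|^2$ is then
$$\frac{-6\alpha_1+4\alpha_0}{6}=-\frac{20}3\alpha_0.$$
Differentiating $g_2^T(g_1+\omega g_0)=0$ gives $6\alpha_2-16\alpha_0+20\alpha_0=0$. Therefore $m^TT=-\frac23m^T$.

It remains to compute $T$ on the invariant plane $m^\perp$. There all $\alpha_i$ vanish, so only the steplengths vary. Thus $T$ projects along $a$ onto $\tilde m^\perp$, then projects along $(1,1,1)$ onto $(Qm)^\perp$, and then applies $Q^{-1}$. On a basis of $m^\perp$, these three operations give
$$(3,1,0)\mapsto\tfrac13(7,2,0)\mapsto\tfrac16(9,-1,-5)\mapsto\tfrac16(-9,-5,1),$$
$$(-9,-5,1)\mapsto(5,2,1)\mapsto(3,0,-1)\mapsto-(3,1,0).$$
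Hence $T^2=-\frac16I$ on $m^\perp$. □

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every $\kappa\ge1/c$, there are a $C^\infty$ function $f\in\mathcal F_\kappa$ on $\mathbb R^4$ and a point $\bar x$ with the following property. Let $\Gamma\ge1$ and $\|x_0-\bar x\|\le c\Gamma^{-2}$. Consider any memoryless secant method with*
$$\operatorname{cond}H_{k+1}\le\Gamma\,\chi(s_k,y_k), \tag{3.7}$$
*and any steplengths satisfying (1.4) with $\beta_2\le c\Gamma^{-4}$. Then*
$$f(x_k)-f^*\ge\tfrac12(f(x_0)-f^*)>0\qquad\text{for all }k\le c\kappa\Gamma^{-4}.$$
*The method (1.5)–(1.6) is covered with $\Gamma=1$.*

*Proof.* Let $L-1$ be a Lipschitz constant of $\nabla h$, and put
$$\mu=L/\kappa,\qquad f(x)=F(x)+\tfrac\mu2\|x\|^2,\qquad \bar x=(0,X).$$
If $c\le1/L$, then $f\in\mathcal F_\kappa$. By Lemma 3.2 there is a norm on $\mathbb R^3$ with $\|T\delta\|_*\le\frac34\|\delta\|_*$. For a small absolute constant $c_1$, and then a sufficiently small $c\le c_1^2$, set
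$$\rho=c_1\Gamma^{-2},\qquad \zeta=c_1^{3/2}\Gamma^{-3},\qquad \beta=c\Gamma^{-4}.$$
All constants in $O(\cdot)$ below are absolute.

Fix $1\le k\le c\kappa\Gamma^{-4}$, and write $x_i=(z_i,\xi^{(i)})$. We show that each pair of steps starting at an index $2j<k$ preserves the following properties:

- (i) $\|Q^{-j}\xi^{(2j)}-X\|_*\le\rho$ and $|z_{2j}|\le1+9j$.
- (ii) $d_{2j}$ is a positive multiple of $-g_{2j}+e$ for some $e$ with $\|e\|\le\zeta$.

Both hold for $j=0$. Within a bounded distance of $x_{2j}$ we have $\mu\|x\|=O(\mu k)$, and so
$$\nabla f=\nabla F+O(\beta). \tag{3.8}$$
Apply the symmetry $S^{-j}$, and relabel the three points of the current pair of steps as $x_0,x_1,x_2$.

*The first step.* The directional derivative of $f$ along $x_0+t(-g_0+e)$ is increasing in $t$. On a fixed neighbourhood of $t=6$, it differs by $O(\zeta+\beta)$ from the directional derivative for the ideal step. The latter has slope bounded away from zero there. Thus (1.4) places $x_1$ within $O(\zeta+\beta)$ of the end of the first ideal step.

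*The second step.* The pair $(s_0,y_0)$ is close to $(-6\bar g_0,\bar g_1-\bar g_0)$. By (3.7), $\operatorname{cond}H_1=O(\Gamma)$. Since $H_1y_0=s_0$, we also have $\|H_1^{-1}\|=O(\Gamma)$.

Let $\Pi=\operatorname{span}\{s_0,y_0\}$ and $\hat d=d_1/\|d_1\|$. The identity $g_1=y_0-s_0/t+e$ gives $\operatorname{dist}(g_1,\Pi)\le\zeta$. Using the invariance of $\Pi$ and the equation $y_0^TH_1g_1=s_0^Tg_1$, we obtain
$$\operatorname{dist}(\hat d,\Pi)=O(\Gamma\zeta),\qquad |y_0^T\hat d|=O(\Gamma\beta).$$
So $\hat d$ is within $O(\Gamma(\zeta+\beta))$ of a unit vector in the line $\Pi\cap y_0^\perp$. Descent fixes the sign. Hence $\hat d$ is within $O(\Gamma(\zeta+\beta))$ of the normalized second ideal direction.

The argument used for the first step now places $x_2$ within $O(\Gamma(\zeta+\beta))$ of the ideal endpoint. Consequently
$$\|Q^{-1}\xi^{(2)}-X\|_*\le\tfrac34\rho+O\big(\rho^2+\Gamma(\zeta+\beta)\big)\le\big(\tfrac34+O(\sqrt{c_1})\big)\rho\le\rho.$$
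The two steps decrease $z$ by amounts close to $6$ and $2$. This proves (i).

*The restart.* By (3.6) and (3.8),
$$g_1=\bar g_1+(0,\alpha_1\tilde m)+O(\beta),\qquad g_2=\bar g_2+(0,\alpha_2Qm)+O(\beta),$$
with $\alpha_1,\alpha_2=O(\rho)$. Expand $y_1^Tg_2=\|g_2\|^2-g_1^Tg_2$. The constant term vanishes by (2.2), and the terms linear in $\alpha_1,\alpha_2$ vanish by (3.5). Together with (1.4), this gives
$$y_1^Tg_2=O(\rho^2+\beta),\qquad s_1^Tg_2=O(\beta).$$

The vectors $s_1$ and $y_1$ are close to $-(2,2,2,2)$ and $-(0,1,1,2)$. These are linearly independent and have positive inner product. Hence the projection of $g_2$ on $\operatorname{span}\{s_1,y_1\}$ has norm $O(\rho^2+\beta)$, and $\operatorname{cond}H_2=O(\Gamma)$. It follows that $d_2=\gamma(-g_2+e')$, where
$$\|e'\|=O\big(\Gamma(\rho^2+\beta)\big)=O(\sqrt{c_1})\,\zeta\le\zeta.$$
This proves (ii).

Returning to the original labels, we have $\mu|z_k|=O(c)$ and $\mu|z_0|=O(c)$. Since $f$ separates in $z$ and $\xi$, and $h\ge0$,
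$$f(x_k)-f^*\ge\frac{(1+\mu z_k)^2}{2\mu},\qquad f(x_0)-f^*=\frac{(1+\mu z_0)^2}{2\mu}+O(1).$$
As $\mu\le Lc$, the result follows for small $c$. □

## 4 An Accelerating Scaling

The preceding theorems leave open the use of slightly inexact searches with badly conditioned matrices. We show that this is enough for acceleration, even with a rank one update.

Our method tracks a form of Nesterov's method that alternates a gradient search with a search towards an auxiliary point. That scheme and its potential function are known [11, 12]. A relation between SR1 metrics and extrapolation was observed by Ochs and Pock [13]. What has to be shown here is that both directions can be produced by positive-definite matrices (1.5), each built from the step just taken.

The idea is to carry the auxiliary vector as a very small component of the gradient step. The next SR1 update cancels the gradient component and recovers the small one.

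**Lemma 4.1.** *Let $\gamma,\eta'>0$, $y=g'-g$, $s=-\gamma(g+\eta'q)$ and $G=g'+\eta'q$. Suppose that $G^Tg'\neq0$, and put*
$$\theta=-\frac{G^Tg}{\eta'G^Tg'},\qquad p'=q-\theta g'. \tag{4.1}$$
*If $1+\theta\eta'\neq0$, then the update (1.5) satisfies*
$$u^Ty=-\gamma(1+\theta\eta')G^Tg',\qquad u^Ts=\gamma^2\eta'G^Tp',\qquad -Hg'=\frac{\gamma\eta'}{1+\theta\eta'}\,p'.$$

*Proof.* We have $u=-\gamma G$. The first two identities follow from $G^Tg=-\theta\eta'G^Tg'$. Then $-Hg'=-\gamma g'+\gamma G/(1+\theta\eta')$, which gives the third. □

Rescale $f$ and $x$ so that $L=1$, $\mu=1/\kappa$ and $\|g_0\|=1$. This preserves the form of the method and conditions (1.3)–(1.4). Given $\varepsilon,\beta_2\in(0,1)$, put
$$\tau=\kappa^{-1/2},\qquad \Lambda=\frac{2\kappa}{\varepsilon\beta_2},\qquad \eta=\Lambda^{-C_0},\qquad \eta'=\frac{\eta}{1+\sqrt\kappa\,\eta},$$
where $C_0$ is a sufficiently large absolute constant. The algorithm stops as soon as an accepted point has squared gradient norm at most $\varepsilon/\kappa$. Otherwise it stops after $\lceil\sqrt\kappa\ln(4/\varepsilon)\rceil$ passes through Steps 2–5.

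**Step 1.** Set $x=x_0$ and $p=0$.

**Step 2.** Put $g=\nabla f(x)$, $d=-(g+\eta p)$ and $w=x+p-\sqrt\kappa\,g$. For a trial $\lambda\in[0,2\kappa]$, write
$$x'=x+\lambda d,\qquad g'=\nabla f(x'),\qquad q=w-x',\qquad G=g'+\eta'q.$$
Use bisection to find $\lambda$ with $|\psi_1(\lambda)|\le\eta^2$, where
$$\psi_1(\lambda)=G^Tg+\eta'\big(\|g'\|^2+q^Tg'\big)_+.$$
Accept $x'$.

**Step 3.** Apply (1.5) to $(x'-x,\,g'-g)$ with
$$\gamma=\frac{\lambda(1+\sqrt\kappa\,\eta)}{1+\lambda\eta}.$$
As shown below, $-Hg'$ is a positive multiple of the vector $p'$ in (4.1).

**Step 4.** Put $t_0=-g'^Tp'/\|p'\|^2$. For a trial $t\in[t_0/2,\,2\kappa t_0]$, write
$$x''=x'+tp',\qquad g''=\nabla f(x''),\qquad y=g''-g',\qquad u=tp'-\eta y.$$
Use bisection to find $t$ with $|\psi_2(t)|\le\eta^3$, where
$$\psi_2(t)=u^Tg''-\eta^2(1-\tau)\frac{1-t}{t}\,u^Ty.$$
Accept $x''$.

**Step 5.** Apply (1.5) to $(x''-x',\,y)$ with $\gamma=\eta$. Then
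$$-Hg''=-\eta(g''+\eta p_+),\qquad p_+=\frac{u^Tg''}{\eta^2u^Ty}\,u.$$
Set $x=x''$ and $p=p_+$, and return to Step 2.

**Theorem 4.2.** *Let $f\in\mathcal F_\kappa$ on $\mathbb R^n$, with $\mu$ and $L$ known, and let $x_0\neq x^*$ and $\varepsilon,\beta_2\in(0,1)$. In exact arithmetic, the algorithm is a memoryless SR1 method with positive-definite matrices and positive steplengths. Every step satisfies (1.3)–(1.4) with $\beta_1=1/(3\sqrt\kappa)$. After at most*
$$2\big\lceil\sqrt\kappa\,\ln(4/\varepsilon)\big\rceil$$
*iterations it stops at a point $x$ with $f(x)-f^*\le\varepsilon(f(x_0)-f^*)$. It uses $O(n)$ storage. Each iteration evaluates $O(\log(2\kappa/(\varepsilon\beta_2)))$ gradients, all on the current search line.*

*Proof.* Put $\Delta=f(x_0)-f^*\in[1/2,\kappa/2]$. If the gradient test stops the algorithm, then $f-f^*\le\varepsilon/2\le\varepsilon\Delta$. Whenever the algorithm continues from a point, the squared gradient norm there exceeds $\varepsilon/\kappa$.

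Write $O^*(A)$ for a quantity of norm at most $\Lambda^CA$, where $C$ is absolute and independent of $C_0$. We maintain the following invariant at Step 2: there is a point $v$ such that
$$p=(1-\tau)(v-x)+O^*(\eta),\qquad g^T(v-x)=O^*(\eta), \tag{4.2}$$
$$\Phi(x,v):=f(x)-f^*+\frac{\|v-x^*\|^2}{2\kappa}\le3\Delta. \tag{4.3}$$
Initially we take $v=x_0$, so that $\Phi\le2\Delta$. For large $C_0$ the errors in (4.2) are at most one. The invariant then bounds $x-x^*$, $v-x^*$, $g$ and $p$ by fixed powers of $\Lambda$. Only these size bounds are used to re-establish (4.2), so its constants do not grow from pass to pass.

*The first search.* On $[0,2\kappa]$, the function $\psi_1$ is $O^*(1)$-Lipschitz and equals $-g'^Td+O^*(\eta)$. At $\lambda=0$ we have $g'^Td=-\|g\|^2+O^*(\eta)$. At $\lambda=2\kappa$, strong convexity gives
$$g'^Td\ge g^Td+2\|d\|^2=\|g\|^2+O^*(\eta).$$
Thus $\psi_1$ changes sign, and bisection ends after $O(\log\Lambda)$ evaluations. At the accepted point, $\lambda>0$ and $g'^Td=O^*(\eta)$. Hence $x'$ is within $O^*(\eta)$ of the line minimizer, and
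$$f(x')\le f(x)-\tfrac12\|g\|^2+O^*(\eta). \tag{4.4}$$

*The first update.* With $s=x'-x$, we have $p=q+\sqrt\kappa\,g+s$. Substituting this in $s=-\lambda(g+\eta p)$ gives $s=-\gamma(g+\eta'q)$, as required in Lemma 4.1. Also $G^Tg'=\|g'\|^2+O^*(\eta)>0$. The bound $|\psi_1|\le\eta^2$ yields
$$\theta=\Big(1+\frac{q^Tg'}{\|g'\|^2}\Big)_++O^*(\eta).$$

Therefore $v_+:=x'+p'=w-\theta g'$ is within $O^*(\eta)$ of the projection of $w$ onto the half-space
$$\{v:\ g'^T(v-x')\le-\|g'\|^2\}.$$
This half-space contains $x^*$, by cocoercivity of $\nabla f$. Consequently
$$\|v_+-x^*\|\le\|w-x^*\|+O^*(\eta),\qquad g'^Tp'\le-\|g'\|^2+O^*(\eta). \tag{4.5}$$
In particular $G^Tp'<0$, and we also have $1+\theta\eta'>0$. By Lemma 4.1, $u^Ts$ and $u^Ty$ are both negative, and $-Hg'$ is a positive multiple of $p'$. By Lemma 2.2, $H$ is positive definite.

*The second search.* By (4.5), the numbers $\|p'\|$ and $t_0$, as well as their reciprocals, are $O^*(1)$. On its interval, $\psi_2$ is therefore $O^*(1)$-Lipschitz and equals $t\,p'^Tg''+O^*(\eta)$. Smoothness gives $p'^Tg''\le\frac12p'^Tg'<0$ at the left endpoint. Strong convexity gives $p'^Tg''\ge-p'^Tg'>0$ at the right endpoint. Bisection again ends after $O(\log\Lambda)$ evaluations, with
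$$p'^Tg''=O^*(\eta). \tag{4.6}$$

*The second update.* Cocoercivity and strong convexity give
$$u^Ty\ge(1-\eta)\,t\,p'^Ty\ge(1-\eta)\,t^2\|p'\|^2/\kappa.$$
Hence $H$ is positive definite and $1/(u^Ty)=O^*(1)$. From $|\psi_2|\le\eta^3$ and $u=tp'+O^*(\eta)$, we obtain
$$p_+=(1-\tau)(1-t)p'+O^*(\eta).$$
Since $v_+-x''=(1-t)p'$, this and (4.6) re-establish (4.2).

*The Wolfe conditions.* In both searches, the final directional derivative is $O^*(\eta)$, while the reciprocal of the initial one is $O^*(1)$. This gives (1.4). An exact step $s$ from a point with gradient $g$ decreases $f$ by at least
$$\max\Big\{\frac{\|s\|^2}{2\kappa},\ \frac{(g^Ts)^2}{2\|s\|^2}\Big\}\ge\frac{|g^Ts|}{2\sqrt\kappa}.$$
In our searches $1/|g^Ts|=O^*(1)$, and the accepted step is within $O^*(\eta)$ of the exact one. This gives (1.3). In particular, $f(x'')\le f(x')$.

*The rate.* By (4.2), $w=(1-\tau)v+\tau x-\sqrt\kappa\,g+O^*(\eta)$. Expanding the square, and using its convexity and (4.2), gives
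$$\frac{\|w-x^*\|^2}{2\kappa}\le\frac{(1-\tau)\|v-x^*\|^2+\tau\|x-x^*\|^2}{2\kappa}-\tau g^T(x-x^*)+\frac{\|g\|^2}2+O^*(\eta).$$
Strong convexity gives $g^T(x-x^*)\ge f(x)-f^*+\|x-x^*\|^2/(2\kappa)$. Combining these inequalities with (4.4) and (4.5), we find
$$\Phi(x'',v_+)\le(1-\tau)\Phi(x,v)+O^*(\eta).$$
For large $C_0$ the last term is at most $\tau\varepsilon\Delta/2$. After $j$ passes,
$$\Phi\le2(1-\tau)^j\Delta+\varepsilon\Delta/2.$$
This preserves (4.3), and it is at most $\varepsilon\Delta$ once $j\ge\sqrt\kappa\ln(4/\varepsilon)$. □

Theorems 3.3 and 4.2 can be applied to the same problem.

**Corollary 4.3.** *Let $\kappa$ be sufficiently large. Take the function, the starting point $\bar x$ and the constant $c$ of Theorem 3.3, and impose (1.3)–(1.4) with $\beta_1=1/(3\sqrt\kappa)$ and $\beta_2=c$. To reduce $f-f^*$ to one third of its initial value, the memoryless SR1 method with the optimally conditioned scaling (1.6) needs more than $c\kappa$ iterations, whichever admissible steps it takes. With the scaling and steps of this section, it needs at most $2\lceil\sqrt\kappa\ln12\rceil$.*

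## 5 Conclusion

With exact line searches, no scaling or update accelerates a positive-definite memoryless secant method on $\mathcal F_\kappa$. With sufficiently accurate searches, the same holds for every such method whose matrices stay within a fixed factor of optimal conditioning. If that requirement is dropped, the positive-definite SR1 update attains the optimal order of iterations, however small the positive curvature tolerance is.

Theorem 3.3 does not cover loose tolerances such as the value $\beta_2=0.9$ used in the experiments of [9]. For these, Theorem 3.1 shows that some admissible steps are slow, but not that all are. The method of Section 4 relies on cancellation and on accurate searches. It has not been tested numerically, and we do not propose it as a floating-point algorithm.
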